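\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ts}{{t^*}}

\title{\bf A Short Proof of Weak Tail Robustness\\
for Functional Horseshoe Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horseshoe priors on successive differences are used to estimate trends that
contain jumps. For functional data, Wakayama and Sugasawa support this
practice by showing that the posterior mean is weakly tail robust. However,
their proof requires a long asymptotic analysis of a multiple integral. In
this work, we replace that analysis by two elementary steps: a shift of the
local scale in a one-dimensional integral, and Jensen's inequality. The
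argument bounds the amount of shrinkage by an explicit constant, for all
data and with correlated errors. It also identifies exactly when the
original limit holds, as a qualification is needed if there are more
observation points than basis functions. Short additions cover the priors on
the global scale and the error variance.
\end{abstract}

\section{Introduction}

A sequence of curves recorded over time often changes little for long
periods and then jumps. A smoother for such data should suppress the noise
without flattening the jumps. One Bayesian solution is to place the
horseshoe prior \citep{CPS} on successive differences, as \citet{FM} did for
scalar series. \citet{WS} carried this idea over to curves under the name of
functional horseshoe smoothing. Their main theoretical result
(Proposition~2) is weak tail robustness: when an observed difference is
large, the amount by which the posterior mean shrinks it is negligible in
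comparison.

For independent errors, results of this kind have a long history
\citep[e.g.][]{Dawid,OHagan,PS}. \citet{CPS} showed that the shrinkage
under the horseshoe prior is bounded and vanishes in the tail, and
\citet{HW} treated a vector with a common local scale. Both proofs use the
asymptotics of confluent hypergeometric functions. More recent work covers
independent errors with unequal variances \citep{BP} and other spherically
symmetric priors \citep{KDV}.

Differencing makes the errors correlated, so the posterior no longer
factorizes over time. For this situation \citet{OHIS} introduced weak tail
robustness, and established it for the half-horseshoe prior in six steps,
starting from the score of the marginal density. The proof of \citet{WS}
also starts from the score. It integrates over all the local scales at once,
rescales them, finds the limits of four factors of the integrand, and
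constructs dominating functions for a numerator and a denominator. These two
papers are the closest earlier work, and we know of no shorter treatment of
the horseshoe prior that allows for correlation.

In this work, we give a proof that involves no score function, no special
function and no limit under an integral sign. The idea is that extra noise
can be absorbed into the local scale, and that shifting a half-Cauchy
density costs only a constant factor. Hence the marginal density at a high
noise level is at most a constant multiple of that at a low noise level. The
ratio of these two densities controls an exponential moment of the
posterior, and Jensen's inequality finishes the proof. This use of Jensen's
inequality is borrowed from the empirical Bayes literature, where it bounds
the score of a Gaussian mixture in terms of the logarithm of its density
\citep{JZ,SG}. Those bounds grow with the observation, and it is the
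comparison of two noise levels that makes ours uniform. The link between
robustness and the insensitivity of a density to shifts goes back to
\citet{Dawid} and \citet{OHagan}.

Section~\ref{sec:model} recalls the model and the claim to be proved.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:dis}
comments on the method. Appendix~1 proves both propositions of \citet{WS}.
Appendix~2, which the main proof does not use, extends the result to unknown
scale parameters.

\section{Functional Horseshoe Smoothing}\label{sec:model}

\subsection{Settings and models}

Each of $T$ curves is observed at $n$ points, which gives vectors
$\bm y_1,\ldots,\bm y_T$. Put $M=T-1$ and $\bm z_t=\bm y_{t+1}-\bm y_t$ for
$t=1,\ldots,M$. Let $\Phi_t$ be the $n\times L$ matrix, of rank $L$, that
holds the values of the basis functions. A bold symbol without a subscript
denotes the blocks stacked over $t$, and $\|\cdot\|$ is the Euclidean norm.
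With $\bm\eta_t=\Phi_t\bm\delta_t$, the model is
\begin{equation}\label{model}
\bm z\mid\bm\delta\sim N(\bm\eta,\sigma^2K\otimes I_n),\quad
\bm\delta_t\mid\lambda_t\sim
N\bigl(\bm 0,\sigma^2\tau^2\lambda_t^2(\Phi_t^\top\Phi_t)^{-1}\bigr),\quad
\lambda_t\sim C^+(0,1),
\end{equation}
where the pairs $(\bm\delta_t,\lambda_t)$ are independent and $C^+(0,1)$ is
the standard half-Cauchy distribution. As in the original proof, $\sigma>0$
and $\tau>0$ are fixed unless stated otherwise. We treat two specifications
together.
\begin{itemize}
\item[(a)] $K=2I_M$ and the $\Phi_t$ are arbitrary. This is the covariance
written in the proof of \citet{WS}.
\item[(b)] $K$ is any positive definite matrix and $\Phi_1=\cdots=\Phi_M$.
This includes the exact covariance of the differences, for which
$K=DD^\top$ with $D$ the difference matrix. Differences of order $k+1$ are
included by taking $M=T-k-1$.
\end{itemize}

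Proposition~2 of \citet{WS} asserts that, for each index $\ts$,
\begin{equation}\label{wtr}
\frac{\|\E[\Phi_\ts\bm\delta_\ts\mid\bm z]-\bm z_\ts\|}{\|\bm z_\ts\|}\to0
\qquad\text{as}\quad\|\bm z_\ts\|\to\infty .
\end{equation}
Their proof holds the other $\bm z_t$ fixed and treats each $\bm z_t$ as an
$L$-dimensional vector. If $n>L$, the assertion needs a qualification. Let
$P_t$ be the orthogonal projection onto the column space of $\Phi_t$. For
every $\bm d\in\mathbb R^L$,
\begin{equation}\label{pyth}
\|\Phi_t\bm d-\bm z_t\|^2
=\|\Phi_t\bm d-P_t\bm z_t\|^2+\|(I_n-P_t)\bm z_t\|^2 .
\end{equation}
Thus, whatever the prior, \eqref{wtr} can hold only if
\begin{equation}\label{cond}
\|(I_n-P_\ts)\bm z_\ts\|=o(\|\bm z_\ts\|).
\end{equation}
For example, the ratio in \eqref{wtr} is at least one when
$P_\ts\bm z_\ts=\bm0$. Condition \eqref{cond} is automatic if $n=L$, or if a
growing jump $\Phi_\ts\bm d$ is added to a fixed vector. We shall prove
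\eqref{wtr} whenever \eqref{cond} holds, that is, in every case in which it
is true.

\subsection{Standardization}

Let $U_t=\Phi_t(\Phi_t^\top\Phi_t)^{-1/2}$, so that $U_t^\top U_t=I_L$ and
$U_tU_t^\top=P_t$. Define $\bm x_t=U_t^\top\bm z_t/\sigma$,
$\bm\theta_t=U_t^\top\Phi_t\bm\delta_t/\sigma$ and $u_t=\tau\lambda_t$. In
both (a) and (b),
\begin{equation}\label{std}
\bm x\mid\bm\theta\sim N(\bm\theta,\Sigma),\qquad
\bm\theta_t\mid u_t\sim N(\bm0,u_t^2I_L),\qquad
u_t\sim p_\tau(u)\propto\frac1{\tau^2+u^2}\quad(u>0),
\end{equation}
with $\Sigma=K\otimes I_L$. Given $\bm\delta$, the residuals
$(I_n-P_t)\bm z_t$ are centered Gaussian vectors whose joint law is free of
$\bm\delta$. They are independent of $\bm x$, because
$K_{st}U_s^\top(I_n-P_t)=0$ for all $s$ and $t$. Hence the posterior given
$\bm z$ is the posterior given $\bm x$. We return to the original
coordinates through
\begin{equation}\label{back}
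\Phi_t\bm\delta_t-P_t\bm z_t=\sigma U_t(\bm\theta_t-\bm x_t).
\end{equation}

\section{Theoretical properties of the model}\label{sec:theory}

We number the results as in \citet{WS}. The first concerns the marginal
prior density of $\bm\delta_t$. It is not needed later, and we include it
because its proof also takes only a few lines.

\begin{proposition}\label{prop:prior}
(i) $\pi(\bm\delta_t\mid\tau,\sigma)\to\infty$ as $\bm\delta_t\to\bm0$.
(ii) $\pi(\bm\delta_t\mid\tau,\sigma)=O(\|\Phi_t\bm\delta_t\|^{-L-1})$.
\end{proposition}

We now turn to the main result. Fix $0<\alpha<\beta$ such that all the
eigenvalues of $K$ lie in $[\alpha^2,\beta^2/2]$, and put
\[
C=\left(\frac{3\beta^2}{\alpha^2}\right)^{L/2}
\left(1+\frac\beta\tau\right)^2 .
\]

\begin{proposition}\label{prop:main}
For every $\bm z$,
\begin{equation}\label{bound}
\sum_{t=1}^M\bigl\|\E[\Phi_t\bm\delta_t\mid\bm z]-P_t\bm z_t\bigr\|^2
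\le 2\sigma^2\beta^2M\log C .
\end{equation}
Consequently, for each $\ts$ and along any sequence of data with
$\|\bm z_\ts\|\to\infty$, weak tail robustness \eqref{wtr} holds if and only
if \eqref{cond} does. In particular, it always holds when $n=L$.
\end{proposition}

In words, the posterior mean never moves more than a fixed distance from the
least squares fit. The original proof ends with boundedness as one block
diverges and the others stay fixed. The bound \eqref{bound} contains that
conclusion, and it also allows any number of jumps to grow at any rates. As
$\tau\to0$, the bound on the distance is of order $\sqrt{\log(1/\tau)}$,
which is the order familiar from the independent scalar case \citep{PSV}.

The proof uses nothing about $\Sigma$ except bounds on its eigenvalues. It
therefore applies to \eqref{std} with any positive definite $\Sigma$. After
a linear change of variables in each block, $I_L$ in the prior may also be
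replaced by any positive definite matrix. This covers ordinary multivariate
data as well.

In practice, $\tau$ and $\sigma$ are given independent priors. The original
proof does not treat this case, but the conclusion persists.

\begin{proposition}\label{prop:hyper}
(i) Let $\tau\sim C^+(0,1)$ and let $\sigma$ be fixed. Then
Proposition~\ref{prop:main} holds with $C$ replaced by a constant that
depends only on $\alpha$, $\beta$ and $L$.

(ii) Let $\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma)$ with
$a_\sigma,b_\sigma>0$ and $2a_\sigma+nM>L+1$, and let $\tau$ be fixed or
follow $C^+(0,1)$. Suppose that $\|\bm z_\ts\|\to\infty$ and
$\|\bm z_t\|=o(\|\bm z_\ts\|)$ for $t\ne\ts$. Then \eqref{wtr} holds if and
only if \eqref{cond} does.
\end{proposition}

Since $n\ge L$, the inequality $2a_\sigma+nM>L+1$ is satisfied whenever
$M\ge2$.

\section{Discussion}\label{sec:dis}

The proof is short because it bounds the posterior expectation of a positive
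function. The correlated likelihood can then be replaced by one isotropic
kernel in the numerator and another in the denominator, and both integrals
factorize over time. The price is that the two kernels have different
widths, and the shift of the local scale makes up the difference.

The distribution of the local scale enters only through inequality
\eqref{key} below, so other priors are easy to check. Take the Laplace-type
prior $\lambda_t^2\sim\mathrm{Exp}(1)$, which \citet{WS} use as a
competitor. Shifting $u^2$ by $\beta^2-\alpha^2$ in \eqref{mix} gives
\eqref{key} with $C=(\beta/\alpha)^L\exp\{(\beta^2-\alpha^2)/\tau^2\}$. This
prior is therefore weakly tail robust too, in agreement with the result of
\citet{OHIS} for the half-Laplace prior. Weak tail robustness alone does not
separate the two priors, although our bound on the distance is now of order
$1/\tau$ rather than $\sqrt{\log(1/\tau)}$.

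\vspace{1cm}
\appendix
\begin{center}
{\large\bf Appendices}
\end{center}

\section*{Appendix 1: Proof of Propositions \ref{prop:prior} and
\ref{prop:main}}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
With $r=\|\Phi_t\bm\delta_t\|/(\sigma\tau)$, the density is proportional to
\[
J(r)=\int_0^\infty
\frac{e^{-r^2/(2\lambda^2)}}{\lambda^L(1+\lambda^2)}\,d\lambda .
\]
By monotone convergence, $J(r)\to J(0)=\infty$ as $r\to0$, which is (i).
Using $1+\lambda^2\ge\lambda^2$ and substituting $\lambda=rw$, we get
$J(r)\le r^{-L-1}\int_0^\infty w^{-L-2}e^{-1/(2w^2)}\,dw$. The last integral
is finite, which gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We work in the model \eqref{std}, and write $\E_0$ for expectation over the
prior with the data held fixed. For $s>0$ and $\bm v\in\mathbb R^L$, let
$m_s(\bm v)=\E_0[e^{-\|\bm v-\bm\theta_1\|^2/(2s^2)}]$. Since Gaussian
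variances add under convolution,
\begin{equation}\label{mix}
m_s(\bm v)=\int_0^\infty g_s(u)\,p_\tau(u)\,du,\qquad
g_s(u)=\left(\frac{s^2}{s^2+u^2}\right)^{L/2}
\exp\left\{-\frac{\|\bm v\|^2}{2(s^2+u^2)}\right\}.
\end{equation}

\textbf{Step 1: Shift of the local scale.}
For $u\ge0$, we have
\[
\beta^2+u^2\le\alpha^2+(u+\beta)^2\le3(\beta^2+u^2),\qquad
\tau^2+(u+\beta)^2\le(1+\beta/\tau)^2(\tau^2+u^2).
\]
The first two inequalities give
$g_\beta(u)\le(3\beta^2/\alpha^2)^{L/2}g_\alpha(u+\beta)$, and the third
gives $p_\tau(u)\le(1+\beta/\tau)^2p_\tau(u+\beta)$. Multiplying and
integrating, we obtain, for every $\bm v$,
\begin{equation}\label{key}
m_\beta(\bm v)\le C\int_0^\infty g_\alpha(u+\beta)\,p_\tau(u+\beta)\,du
\le C\,m_\alpha(\bm v).
\end{equation}

\textbf{Step 2: Jensen's inequality.}
Put $R=\|\bm x-\bm\theta\|$. By the choice of $\alpha$ and $\beta$, the
likelihood
$\ell=\exp\{-(\bm x-\bm\theta)^\top\Sigma^{-1}(\bm x-\bm\theta)/2\}$
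satisfies $e^{-R^2/(2\alpha^2)}\le\ell\le e^{-R^2/\beta^2}$. Bayes' formula,
the prior independence of the $\bm\theta_t$, and \eqref{key} yield
\begin{equation}\label{moment}
\E\bigl[e^{R^2/(2\beta^2)}\bigm|\bm x\bigr]
=\frac{\E_0[e^{R^2/(2\beta^2)}\ell]}{\E_0[\ell]}
\le\frac{\E_0[e^{-R^2/(2\beta^2)}]}{\E_0[e^{-R^2/(2\alpha^2)}]}
=\prod_{t=1}^M\frac{m_\beta(\bm x_t)}{m_\alpha(\bm x_t)}\le C^M .
\end{equation}
Hence, by Jensen's inequality,
\begin{equation}\label{jensen}
\|\E[\bm\theta\mid\bm x]-\bm x\|^2\le\E[R^2\mid\bm x]\le2\beta^2M\log C .
\end{equation}
By \eqref{back}, this proves \eqref{bound}. The equivalence of \eqref{wtr}
and \eqref{cond} then follows from \eqref{pyth} with
$\bm d=\E[\bm\delta_\ts\mid\bm z]$.
\end{proof}

\section*{Appendix 2: Proof of Proposition \ref{prop:hyper}}

We now write $m_s(\bm v;\tau)$ for the integral in \eqref{mix}.

\begin{proof}[Proof of Proposition \ref{prop:hyper} (i)]
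We make the shift random. If $\beta\le h\le2\beta$ and $u\ge0$, then
$\beta^2+u^2\le\alpha^2+(u+h)^2\le9(\beta^2+u^2)$, and so
$g_\beta(u)\le(3\beta/\alpha)^Lg_\alpha(u+h)$. Let $\xi$ and $\xi'$ be
independent standard Cauchy variables, and put
$q=\Pr(\beta\le\xi'\le2\beta)>0$. Given $\xi$, with probability at least $q$
we have $|\tau\xi+\xi'|=|\tau\xi|+h$ for some $h\in[\beta,2\beta]$. Since
$\tau\xi+\xi'$ has the same law as $(\tau+1)\xi$, it follows that, for each
$\tau>0$,
\[
m_\beta(\bm v;\tau)=\E[g_\beta(|\tau\xi|)]
\le C_1\E[g_\alpha(|\tau\xi+\xi'|)]=C_1m_\alpha(\bm v;\tau+1),
\]
where $C_1=(3\beta/\alpha)^L/q$. The prior density of $\tau$ is $p_1$, and
$p_1(\tau)\le4p_1(\tau+1)$. Therefore
\[
\int_0^\infty\prod_{t=1}^Mm_\beta(\bm x_t;\tau)\,p_1(\tau)\,d\tau
\le4C_1^M\int_0^\infty\prod_{t=1}^Mm_\alpha(\bm x_t;\tau)\,p_1(\tau)\,d\tau .
\]
These two integrals are $\E_0[e^{-R^2/(2\beta^2)}]$ and
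$\E_0[e^{-R^2/(2\alpha^2)}]$. The first inequality in \eqref{moment} thus
bounds the exponential moment by $(4C_1)^M$, and \eqref{jensen} and its
consequences hold with $C=4C_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hyper} (ii)]
Let $f$ be the marginal density of $\bm z/\sigma$. It does not depend on
$\sigma$, and it is bounded because it is a mixture of translates of one
Gaussian density. With $\nu=2a_\sigma+nM>L+1$, the posterior density of
$\sigma$ is proportional to
\begin{equation}\label{sig}
\sigma^{-\nu-1}e^{-b_\sigma/\sigma^2}f(\bm z/\sigma).
\end{equation}
In particular, $\E[\sigma\mid\bm z]<\infty$. Applying \eqref{back} and the
second inequality in \eqref{jensen} conditionally on $\sigma$, we find
\[
\E\bigl[\|\Phi_\ts\bm\delta_\ts-P_\ts\bm z_\ts\|\bigm|\bm z\bigr]
\le(2\beta^2M\log C)^{1/2}\,\E[\sigma\mid\bm z],
\]
where $C=4C_1$ if $\tau$ is random. Put $r=\|\bm z_\ts\|$. In view of
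\eqref{pyth}, it suffices to show that \eqref{cond} implies
$\E[\sigma\mid\bm z]=o(r)$. Below, $c_1,c_2,\ldots$ are positive constants
that do not depend on $\bm z$ or $\sigma$.

Restricting the integral in \eqref{mix} to
$1+\|\bm v\|\le u\le2(1+\|\bm v\|)$ gives
$m_\alpha(\bm v;\tau)\ge c_1(1+\|\bm v\|)^{-L-1}$, both for a fixed $\tau$
and uniformly over $\tau\in[1,2]$. The eigenvalues of $K$ are at least
$\alpha^2$, so \eqref{pyth} and \eqref{back} yield, in either case,
\[
f(\bm z/\sigma)\ge c_2\prod_{t=1}^M
\exp\left\{-\frac{\|(I_n-P_t)\bm z_t\|^2}{2\alpha^2\sigma^2}\right\}
\left(1+\frac{\|P_t\bm z_t\|}{\sigma}\right)^{-L-1}.
\]
Let $\rho=1+\|(I_n-P_\ts)\bm z_\ts\|+\sum_{t\ne\ts}\|\bm z_t\|$. Under
\eqref{cond} we have $\rho=o(r)$, so we may assume $\rho\le r$. For
$\rho\le\sigma\le2\rho$, the last display gives
$f(\bm z/\sigma)\ge c_3(\rho/r)^{L+1}$. The integral of \eqref{sig} is
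therefore at least $c_4\rho^{-\nu}(\rho/r)^{L+1}$. For every
$\varepsilon>0$, it follows that
\[
\frac{\E[\sigma\mid\bm z]}{r}
\le\varepsilon+
\frac{r^{-1}(\sup f)\int_{\varepsilon r}^\infty\sigma^{-\nu}\,d\sigma}
{c_4\rho^{-\nu}(\rho/r)^{L+1}}
=\varepsilon+c_5\,\varepsilon^{1-\nu}\left(\frac\rho r\right)^{\nu-L-1}.
\]
The last term tends to zero, and $\varepsilon$ is arbitrary.
\end{proof}

\end{document}
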